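# Separating Parallel Layer Normalization from Smooth Activations in Sobolev Norms at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks built from linear layers and parallel layer normalizations (PLN-Nets) are known to imitate networks with activation functions. This paper shows that they can be superpolynomially more efficient at the same depth when high-order derivatives must be approximated. For every fixed depth $L$, we give an explicit polynomial in $d$ variables, of degree $n=O((\log d)^{1/4})$, that depth-$L$ PLN-Nets of norm size $d+2$ and width $d^{2+o(1)}$ approximate arbitrarily well with all derivatives. A depth-$L$ network with smooth activations needs more than $d^{(\log d)^{c}}$ neurons, where $c=2^{-L-2}$, to bring the relative error of the $n$-th derivatives below $0.99$. This bound allows arbitrary weights, skip connections, gating and standard layer normalization. Conversely, one additional activation layer is superpolynomially stronger, in the same sense, than any norm size. It also simulates, at polynomial cost, every fixed-depth PLN-Net with polynomially bounded weights and a fixed positive stabilizing constant. Under further assumptions on the approximating network, the separations hold for function values alone.

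## 1. Introduction

Normalization layers entered deep learning as aids to optimization (Ba et al., 2016), but they are also nonlinear operators in their own right (Ni et al., 2024). Ni et al. (2025) showed that this nonlinearity suffices for universal approximation once the neurons of a layer are split into groups and normalized in parallel. Their proofs let each group imitate a single neuron. They therefore leave open whether PLN can do anything that an activation function cannot do at the same depth and a comparable size.

For deep networks, this question meets two obstacles. With a suitable smooth activation, two hidden layers and $O(d^2)$ neurons already approximate every continuous function uniformly (Maiorov & Pinkus, 1999). For ordinary activations, superpolynomial lower bounds at constant error face barriers from Boolean circuit complexity (Vardi & Shamir, 2020). Both obstacles concern function values. We work with the approximation of derivatives, the other setting considered by Ni et al. (2025), and answer the question there.

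We prove that at every fixed depth, PLN-Nets with many large groups can be superpolynomially smaller than networks with any smooth activations (Theorem 4.1). The competing networks may use standard layer normalization (LN) in every layer. They may even use PLN, provided that the norm size of the first layer is at most $d^{1-\eta}$ for a fixed $\eta>0$. The advantage thus requires groups that are both numerous and large.

We also bound this advantage. Activation networks of depth $L+1$ can be superpolynomially smaller than depth-$L$ PLN-Nets of any norm size (Theorem 4.2). They simulate such PLN-Nets at polynomial cost when the weights are polynomially bounded and the normalization is stabilized (Theorem 5.2). In this sense, PLN is worth more than no extra layer and less than one. Theorem 4.2 also separates consecutive depths, in Sobolev norms, for every smooth non-polynomial activation. Finally, we transfer the separations to the $L^2$ norm under either a bound on derivatives or a tameness assumption (Theorem 5.1).

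## 2. Related Work

Ni et al. (2024) proved that deep networks of linear layers and LN can classify any finite sample. Ni et al. (2025) introduced PLN-Nets and showed that a group of size at least three represents the activation $x/\sqrt{1+x^2}$. Ni et al. (2026) placed LN next to an activation and showed, under assumptions on that activation, that the resulting networks approximate ordinary networks of the same depth. For one hidden layer, Geuchen et al. (2024) determined how the optimal Sobolev rate depends on the number of arguments of a multivariate activation. We know of no earlier superpolynomial separation between normalization and smooth activations at every depth.

Exponential separations in the dimension are known between one and two hidden layers (Eldan & Shamir, 2016; Daniely, 2017). Telgarsky (2016) separated depths that are far apart. Rolnick & Tegmark (2018) used Taylor coefficients to prove lower bounds for shallow networks with smooth activations.

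Our method comes from arithmetic circuit complexity, where ranks of matrices of partial derivatives are a classical tool (Nisan & Wigderson, 1997). Limaye et al. (2021; 2022) applied a relative rank to variable sets of unequal sizes, and obtained lower bounds and a depth hierarchy for constant-depth circuits. We borrow their measure and their induction, in which a product has either one large factor or many unbalanced ones. Using two set sizes whose ratio has prescribed rational approximations follows Limaye et al. (2021) and Bhargav et al. (2022).

Comparing two architectures of equal depth requires some additions. We run the induction on the chain rule, so that arbitrary activations and weights cost no depth. We make it sensitive to the norm size and the number of groups in the first layer. We also use a target with near-linear size whose bottom level fits inside a normalization.

## 3. Preliminary and Notations

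We write $[n]=\{1,\dots,n\}$, and *smooth* means $C^\infty$. As in Ni et al. (2025), $\mathcal F(\phi;L,W)$ denotes the networks with $L$ hidden layers of width at most $W$, in which affine layers alternate with the operator $\phi$.

**Layer Normalization.** For $\mathbf h\in\mathbb R^{n_s}$ with mean $\mu$ and variance $\sigma^2$, let
$$[\mathrm{LN}(\mathbf h)]_j=\frac{h_j-\mu}{\sqrt{\sigma^2+\delta}},$$
where $\delta\ge0$ is the stabilizing constant. The operator $\mathrm{PLN}(n_s)$ splits a layer into groups of *norm size* $n_s$ and applies LN to each group.

**Norms.** The domain is $\Omega=[-1,1]^d$ with the uniform probability measure. We put
$$\|D^ng(\mathbf x)\|^2=\sum_{|\beta|=n}|\partial^\beta g(\mathbf x)|^2,\qquad |g|_{H^n}^2=\mathbb E\,\|D^ng(\mathbf x)\|^2 .$$
The $\mathcal W^{n,\infty}$ norm is the largest supremum norm of a partial derivative of order at most $n$.

**Definition 3.1** (Attained maps). A class of networks *attains* a map if a sequence in the class converges to it, with all derivatives, uniformly on compact sets.

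Thus the size of the network does not depend on the accuracy. Our lower bounds apply to the following broad classes. Throughout, $m\ge2$ is a fixed integer.

**Definition 3.2** (Smooth networks). A smooth network of depth $L$ consists of $L$ layers of units and $m$ polynomials $Q_1,\dots,Q_m$ of degree at most two in the input, called *shared statistics*. Each unit has the form
$$\psi(z_1,\dots,z_r,Q_1,\dots,Q_m).$$
The activation $\psi$ may differ between units, and is smooth near the values that it receives on $\Omega$. In layers $2,\dots,L$, we require $r\le m$, and each $z_j$ is a polynomial of degree at most $m$ in the inputs and the units of earlier layers. The output is a polynomial of degree at most $m$ in the inputs and all units.

Among the networks with at most $S$ units, we define two classes by their first layer:

- In $\mathcal A(k;L,S)$, each first-layer unit has $r\le k$, and its $z_j$ are affine in $\mathbf x$.
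- In $\mathcal Q(L,S)$, each first-layer unit has $r\le m$, and its $z_j$ have degree at most two in $\mathbf x$.

All coefficients are unrestricted.

*Remark* 3.1. Both classes contain the networks with smooth element-wise or gated activations and skip connections. One coordinate of LN or RMSNorm, possibly followed by an activation, depends on one affine form and one quadratic form. Hence $\mathcal Q$ allows normalization with any norm size in every layer. The class $\mathcal A(k;L,S)$ allows it in layers $2,\dots,L$. Its first layer may have any number of groups of size at most $k$, together with $m$ groups of any size, whose variances are the shared statistics. In particular, it contains the conventional networks with blocks Linear–LN–activation. When $\delta=0$, the variances must be positive on $\Omega$.

## 4. Separations at Every Fixed Depth

In this section, we construct the target polynomials and show that small networks attain them (Lemma 4.2). We then bound the rank of the derivatives of smooth networks (Lemma 4.4). The two separations follow in Section 4.3.

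### 4.1. The Target Polynomials

Fix $t\in\{2,3\}$ and integers $b,R\ge2$. Define vectors in $\mathbb Z^2$ by
$$v_{-1}=(1,0),\qquad v_0=(0,1),\qquad v_{\ell+1}=b_\ell v_\ell+v_{\ell-1}\quad(0\le\ell\le L).$$
Here $\nu_\ell$ is the sum of the two entries of $v_\ell$, and
$$b_0=t-1,\qquad b_\ell=b\,\nu_{\ell-1}\quad(\ell\ge1).$$
Write $v_{L+1}=(p,q)$, $n=p+q$ and $N=R^q$. Finally, define
$$e_{L+1}=0,\qquad e_L=1,\qquad e_{\ell-1}=b_\ell e_\ell+e_{\ell+1}\quad(0\le\ell\le L).\tag{1}$$
These are the remainders in Euclid's algorithm for $q$ and $p$.

**Definition 4.1** (Blocks). A block $B$ of level $\ell$ carries one polynomial $B[\alpha]$ for each word $\alpha\in[R]^{e_\ell}$.

- For levels $-1$ and $0$, these polynomials are distinct variables. We call such blocks *row sets* and *column sets*, respectively.
- For $0\le\ell\le L$, a block of level $\ell+1$ consists of a block $B_0$ of level $\ell-1$ and blocks $B_1,\dots,B_{b_\ell}$ of level $\ell$, all on disjoint variables. It carries
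$$B[\alpha]=\sum_{\alpha_1,\dots,\alpha_{b_\ell}\in[R]^{e_\ell}}B_0[\alpha_1\cdots\alpha_{b_\ell}\alpha]\prod_{j=1}^{b_\ell}B_j[\alpha_j].\tag{2}$$

The *target* $P$ is the single polynomial carried by a block of level $L+1$.

For $t=2$, a block of level one is a matrix–vector product. It is quadratic, so it can be formed inside the variance of a normalization. For $t=3$, it is cubic.

The target involves $p$ row sets and $q$ column sets, which we number by $[n]$. For $I\subseteq[n]$, a matrix of *shape* $I$ has one row for each choice of a variable from every row set in $I$. Its columns are indexed in the same way by the column sets in $I$. For a smooth function $g$ and a given point, $D_Ig$ is the matrix of shape $I$ formed by the corresponding mixed partial derivatives.

**Lemma 4.1.** *We have $e_{-1}=q$, $e_0=p$ and $n\le(3b+3)^{2^L}$. The target has degree $n$ and at most $nN$ variables. The matrix $D_{[n]}P$ is a permutation matrix of order $M=R^{pq}$, and all other derivatives of $P$ of order $n$ vanish.*

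**Lemma 4.2.** *Regard $P$ as a function of $d\ge nN$ variables, and let $G=2n(n+1)^22^nN$. For every smooth non-polynomial $\phi:\mathbb R\to\mathbb R$, the class $\mathcal F(\phi;L+1,G)$ attains $P$. If $t=2$, then $\mathcal F(\mathrm{PLN}(d+2);L,(d+2)G)$ also attains $P$, for every $\delta\ge0$.*

The proofs are given in Appendices A.1 and A.2.

### 4.2. The Representation Capacity of Smooth Networks

Following Limaye et al. (2021), the *relative rank* of an $r\times r'$ matrix $E$ is $\rho(E)=\operatorname{rank}(E)/\sqrt{rr'}$. It is subadditive, and it is multiplicative under Kronecker products. If $I$ contains $i$ row sets and $j$ column sets, every matrix of shape $I$ satisfies
$$\rho(E)\le R^{-|iq-jp|/2}\le1.\tag{3}$$
The numbers $p$ and $q$ were chosen so that small shapes are far from square.

**Lemma 4.3.** *Let $1\le\ell\le L$ and $|J|\le\nu_{\ell+1}/2$. Every matrix $E$ of shape $J$ satisfies*
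$$\rho(E)\le N^{-|J|/(4\nu_\ell\nu_{\ell+1})}.$$

This prevents a small network from advancing by more than one level of the construction per layer.

**Lemma 4.4.** *Let $\eta\in(0,1)$ and $b\ge\max(m,2/\eta)$. Let $g\in\mathcal A(N^{1-\eta};L,S)$ if $t=2$, and let $g\in\mathcal Q(L,S)$ if $t=3$. At every point of $\Omega$,*
$$\rho(D_{[n]}g)\le(2mn)^{2n(L+1)}\Big[(S+d+1)^{mL}N^{-\eta b/(12m)}+N^{-n/(8\nu_1\nu_2)}\Big].\tag{4}$$

Please see Appendices A.3 and A.4 for the proofs.

### 4.3. Separation Theorems

In both theorems, we fix $L\ge1$, $m\ge2$ and $\eta\in(0,1)$. We take $d$ sufficiently large in terms of these, and let
$$1\le a\le(\log d)^{2^{-L-2}}.$$
The constant $C$ depends only on $L,m,\eta$, and all terms $o(1)$ are uniform in $a$.

**Theorem 4.1** (PLN-Nets against activations of the same depth). *There is an explicit polynomial $P$ in $d$ variables, of degree $n\le(Ca)^{2^L}$, with the following properties.*

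*(i) For every $\delta\ge0$, it is attained by $\mathcal F(\mathrm{PLN}(d+2);L,d^{2+o(1)})$.*

*(ii) Every $g\in\mathcal A(d^{1-\eta};L,d^a)$ satisfies*
$$\|D^n(P-g)(\mathbf x)\|\ge0.99\,\|D^nP(\mathbf x)\|\qquad\text{for all }\mathbf x\in\Omega.\tag{5}$$

**Theorem 4.2** (One more layer against every norm size). *There is an explicit polynomial $P$ in $d$ variables, of degree $n\le(Ca)^{2^L}$, with the following properties.*

*(i) For every smooth non-polynomial $\phi$, it is attained by $\mathcal F(\phi;L+1,d^{1+o(1)})$.*

*(ii) Every $g\in\mathcal Q(L,d^a)$ satisfies Eqn. 5.*

*Proof Sketch.* Take $t=2$ and $t=3$, respectively, with $b$ proportional to $a$ and $N=d^{1-o(1)}$. Lemma 4.2 gives (i). Lemma 4.4 shows that $D_{[n]}g$ has rank $o(M)$, and such a matrix is far from every permutation matrix. The complete proof is in Appendix A.5.

*Remark* 4.1. Since $D^nP$ is a nonzero constant, $P$ can be replaced by an actual network from (i), at the cost of changing $0.99$ to $0.9$. For constant $a$, the order of the derivatives is constant. The largest $a$ gives a superpolynomial separation with $n=O((\log d)^{1/4})$.

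*Remark* 4.2. Applying Theorem 4.1 to the first $\lfloor d^\beta\rfloor$ inputs separates norm size $\lfloor d^\beta\rfloor+2$ from norm size $d^{\beta'}$, for all fixed $0<\beta'<\beta\le1$. Theorem 4.2 separates depth $L+1$ from depth $L$, both for $\phi$-Nets and for PLN-Nets.

**Summary** For the approximation of derivatives, large parallel groups give a superpolynomial advantage at every fixed depth. They cannot substitute for a whole layer.

## 5. Function Values and Simulation

We now give two versions of the separations in which only function values are compared. We then show that one extra layer suffices to remove stabilized normalization from a network with bounded weights.

### 5.1. Approximation of Function Values

By the theorem of Maiorov & Pinkus (1999), some further assumption is needed when $L\ge2$. We may restrict either the derivatives of the network or its activations.

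Call a collection of activations *tame* if they are smooth on their whole Euclidean spaces and definable in one o-minimal expansion of the real field. Tanh, the sigmoid, softplus, SiLU, GELU and LN with $\delta>0$, together with their compositions, form such a collection (Speissegger, 1999).

**Theorem 5.1** (Separations in $L^2$). *Let $P$ and the class of networks $g$ be as in Theorem 4.1(ii) or Theorem 4.2(ii).*

*(i) If $L\ge2$ and $|g|_{H^n}\le d^a\|P\|_{L^2}$, then $\|P-g\|_{L^2}\ge0.99\,\|P\|_{L^2}$. The target itself satisfies $|P|_{H^n}=d^{o(1)}\|P\|_{L^2}$.*

*(ii) Fix an architecture in the class with tame activations. The infimum of $\|P-g\|_{L^2}$ over all its weights is positive.*

Part (i) says that a small network can fit the values of $P$ only by being much rougher than $P$. Part (ii) assumes nothing about weights or derivatives. It rules out small simulations whose size is independent of the accuracy, which is the sense in which Ni et al. (2025) simulate ReLU networks. The proof is in Appendix B.1.

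### 5.2. Replacing Normalization by One More Layer

Computing each variance and each division separately multiplies the depth by a constant. The next theorem shows that a single extra layer is enough for the whole network.

**Theorem 5.2** (Approximation of PLN-Nets by $\phi$-Nets). *Let $\phi$ be smooth and non-polynomial, and let $0<\delta\le1$. Let $f$ be a scalar PLN-Net of depth $L$ with arbitrary norm sizes. Suppose that $d$ and the width are at most $W\ge2$, and that all weights and biases have absolute value at most $B\ge2$. For $n\ge1$ and $0<\epsilon\le1/3$, there is a $\phi$-Net $g$ of depth $L+1$ and width at most*
$$\big(nWB\delta^{-1}\log(1/\epsilon)\big)^{C_L}$$
*such that $\|f-g\|_{\mathcal W^{n,\infty}(\Omega)}\le\epsilon$. The same holds with a network of depth $L$ whose first layer is $\mathrm{PLN}(d+2)$ and whose other layers use $\phi$.*

*Proof Sketch.* A normalization multiplies its centered group by one scalar. Each variance is therefore a sum of terms that involve one quadratic polynomial of the input and at most $2L$ earlier variances. One hidden layer approximates such functions of boundedly many variables efficiently. Please see Appendix B.2 for the details.

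**Summary** The separations persist in $L^2$ under either assumption of Theorem 5.1. Under the assumptions of Theorem 5.2, all normalization can be moved to the first layer at polynomial cost.

## 6. Conclusion

**Conclusions.** For the approximation of high-order derivatives, we proved that depth-$L$ PLN-Nets can be superpolynomially smaller than depth-$L$ networks with any smooth activations. Activation networks of depth $L+1$ have the same advantage over these PLN-Nets. The gain of PLN comes from having many large groups in the first layer.

**Limitations and Future Work.** The gaps are quasi-polynomial and asymptotic, and the order of the derivatives grows quickly with $L$. We do not prove a constant-error $L^2$ separation without a bound on derivatives. The constructions use finite differences with large coefficients, and we make no claim about training.

## References

Ba, J. L., Kiros, J. R., and Hinton, G. E. Layer normalization. arXiv:1607.06450, 2016.

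Bhargav, C. S., Dutta, S., and Saxena, N. Improved lower bound, and proof barrier, for constant depth algebraic circuits. *MFCS*, 2022.

Daniely, A. Depth separation for neural networks. *COLT*, 2017.

Eldan, R. and Shamir, O. The power of depth for feedforward neural networks. *COLT*, 2016.

Geuchen, P., Salanevich, P., Schavemaker, O., and Voigtlaender, F. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453, 2024.

Limaye, N., Srinivasan, S., and Tavenas, S. Superpolynomial lower bounds against low-depth algebraic circuits. *FOCS*, 2021.

Limaye, N., Srinivasan, S., and Tavenas, S. On the partial derivative method when applied to lopsided set-multilinear polynomials. *CCC*, 2022.

Maiorov, V. and Pinkus, A. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

Ni, Y., Guo, Y., Jia, J., and Huang, L. On the nonlinearity of layer normalization. *ICML*, 2024.

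Ni, Y., Guo, Y., Liu, Y., Sun, W., Luo, J., Wu, W., and Huang, L. Parallel layer normalization for universal approximation. arXiv:2505.13142, 2025.

Ni, Y., Guo, Y., Luo, J., Wu, W., and Huang, L. Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527, 2026.

Nisan, N. and Wigderson, A. Lower bounds on arithmetic circuits via partial derivatives. *Computational Complexity*, 6, 1997.

Pinkus, A. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8, 1999.

Rolnick, D. and Tegmark, M. The power of deeper networks for expressing natural functions. *ICLR*, 2018.

Speissegger, P. The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.*, 508, 1999.

Telgarsky, M. Benefits of depth in neural networks. *COLT*, 2016.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Vardi, G. and Shamir, O. Neural networks with small weights and depth-separation barriers. *NeurIPS*, 2020.

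## A. Mathematical Proofs in Section 4

### A.1. Proof of Lemma 4.1

Let $\Delta(i,j)=iq-jp=\det((i,j),v_{L+1})$. The recurrence for $v_\ell$ gives $\det(v_\ell,v_{\ell+1})=(-1)^{\ell+1}$. The numbers $(-1)^{\ell+1}\Delta(v_\ell)$ therefore satisfy Eqn. 1, including its terminal values. Hence
$$\Delta(v_\ell)=(-1)^{\ell+1}e_\ell.\tag{6}$$
In particular, $e_{-1}=q$ and $e_0=p$. The sequence $e_\ell$ is nonincreasing, so each of the $n$ sets has at most $N$ variables.

We have $\nu_0=1$, $\nu_1=t$ and
$$\nu_{\ell+1}=b\,\nu_{\ell-1}\nu_\ell+\nu_{\ell-1}\qquad(\ell\ge1).\tag{7}$$
Thus $(b+1)\nu_{\ell+1}\le((b+1)\nu_\ell)^2$, which gives the bound on $n=\nu_{L+1}$.

Call a position in the index word of a set a *slot*. There are $pq$ row slots and $pq$ column slots. By induction, the word $\alpha$ in a block of level $\ell$ fills $e_\ell$ slots, which are row slots for odd $\ell$ and column slots for even $\ell$. The sum in Eqn. 2 pairs slots of level $\ell$ with slots of level $\ell-1$, and gives the two slots of each pair the same letter. Each pair thus joins a row slot to a column slot.

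Since $e_{L+1}=0$, all slots are eventually paired. The target is the sum, over all assignments of letters to the $pq$ pairs, of a monomial with one variable from each set. Each choice of row variables occurs with exactly one choice of column variables, and conversely. $\square$

### A.2. Proof of Lemma 4.2

We first record three building blocks. The use of finite differences is standard (Pinkus, 1999), and the realization of a neuron by a group follows Ni et al. (2025).

**Lemma A.1.** *Let $s\ge1$, and let $\phi$ be smooth and non-polynomial.*

*(a) The $s$-th power of an affine function is attained by one layer of $s+1$ neurons $\phi$. It is also attained by $s+1$ groups of any norm size $n_s\ge3$.*

*(b) The $s$-th power of a polynomial of degree at most two in $d$ variables is attained by one layer of $(s+1)^2$ groups of norm size $d+2$.*

*(c) A product $z_1\cdots z_s$ is a linear combination of the $2^s$ powers $(\pm z_1\pm\dots\pm z_s)^s$.*

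*Proof.* Let $\psi$ be smooth near $z_0$, with $\psi^{(s)}(z_0)\ne0$. Then
$$\tau^{-s}\sum_{i=0}^s(-1)^{s-i}\binom si\psi(z_0+i\tau z)=z^s\int_{[0,1]^s}\psi^{(s)}\big(z_0+\tau z(\xi_1+\dots+\xi_s)\big)\,d\xi.\tag{8}$$
As $\tau\downarrow0$, this converges to $\psi^{(s)}(z_0)z^s$ with all derivatives, uniformly on compact sets. Taking $\psi=\phi$ proves the first claim of (a).

Let $U$ be an $n_s\times(n_s-1)$ matrix with orthonormal columns of mean zero. Then
$$U^\top\mathrm{LN}(U\mathbf h)=\frac{\sqrt{n_s}\,\mathbf h}{\sqrt{\|\mathbf h\|^2+n_s\delta}}.$$
Take $\mathbf h=(\sqrt{1+n_s\delta}\,\mathbf y,1)$ with $\mathbf y\in\mathbb R^{n_s-2}$. One group then represents both $y_1/\sqrt{1+\|\mathbf y\|^2}$ and $1/\sqrt{1+\|\mathbf y\|^2}$. With $\mathbf y=(z,0,\dots,0)$, it represents the activation $z/\sqrt{1+z^2}$, which completes (a).

For (b), first let $Z\ge0$ have degree at most two. Completing the square gives
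$$1+i\tau Z(\mathbf x)=\gamma\,(1+\|A\mathbf x+\mathbf c\|^2)$$
for some $\gamma\ge1$, $A\in\mathbb R^{d\times d}$ and $\mathbf c\in\mathbb R^d$. So one group of norm size $d+2$ represents $(1+i\tau Z)^{-1/2}$. By Eqn. 8 with $\psi(z)=(1+z)^{-1/2}$ and $z_0=0$, the power $Z^s$ is attained by $s+1$ groups.

For a general $Z$, choose $\lambda$ such that $Z_j=Z+j\lambda(1+\|\mathbf x\|^2)$ is nonnegative for all $j\ge1$. Since $Z_j^s$ is a polynomial of degree at most $s$ in $j$, interpolation writes $Z^s=Z_0^s$ as a linear combination of $Z_1^s,\dots,Z_{s+1}^s$.

Part (c) is the identity
$$2^ss!\,z_1\cdots z_s=\sum_{\varepsilon\in\{\pm1\}^s}\varepsilon_1\cdots\varepsilon_s\,(\varepsilon_1z_1+\dots+\varepsilon_sz_s)^s.\qquad\square$$

Now we prove Lemma 4.2. A composition of attained maps is attained by stacking the networks and merging adjacent affine layers, because composition is continuous for the convergence in Definition 3.1.

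Let $\mathbf P_\ell$ list the polynomials carried by all blocks of levels $\ell$ and $\ell-1$ that occur in $P$. Then $\mathbf P_0$ lists the variables, and $\mathbf P_{L+1}$ contains $P$. Each entry of $\mathbf P_{\ell+1}$ is either an entry of $\mathbf P_\ell$ or a sum of products of at most $n$ such entries.

Blocks of the same level are disjoint, so there are at most $n$ of them. A block of level $\ell+1$ needs $R^{b_\ell e_\ell+e_{\ell+1}}=R^{e_{\ell-1}}\le N$ products. A block of level $\ell$ has at most $N$ entries to be copied. Counting a copy as a product with one factor, the map $\mathbf P_\ell\mapsto\mathbf P_{\ell+1}$ needs at most $2nN$ products.

By (a) and (c), one layer of at most $G$ neurons, or $G$ groups, attains this map. Hence $L+1$ layers attain $P$.

If $t=2$, all entries of $\mathbf P_1$ have degree at most two in $\mathbf x$. By (b) and (c), one layer of at most $G$ groups of norm size $d+2$ attains $\mathbf x\mapsto\mathbf P_2$. Another $L-1$ layers of such groups give $P$. $\square$

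### A.3. Proof of Lemma 4.3

By the two recurrences, $\nu_{\ell+1}e_\ell+\nu_\ell e_{\ell+1}$ does not depend on $\ell$. It equals $n$ at $\ell=L$. Its first term is at least its second, so
$$e_\ell\ge\frac{n}{2\nu_{\ell+1}}\ge\frac{q}{2\nu_{\ell+1}}.$$

Let $J\neq\emptyset$ contain $i$ row sets and $j$ column sets. Since $\det(v_\ell,v_{\ell+1})=\pm1$, there are integers $\lambda,\lambda'$ with $(i,j)=\lambda v_\ell+\lambda'v_{\ell+1}$. Then $|J|=\lambda\nu_\ell+\lambda'\nu_{\ell+1}$.

- If $\lambda'\le0$, then $\lambda\nu_\ell\ge|J|$.
- If $\lambda'\ge1$, then $-\lambda\nu_\ell\ge\nu_{\ell+1}-|J|\ge|J|$.

In both cases, $\lambda\lambda'\le0$ and $|\lambda|\ge|J|/\nu_\ell$. By Eqn. 6,
$$|\Delta(i,j)|=|\lambda e_\ell-\lambda'e_{\ell+1}|\ge|\lambda|e_\ell\ge\frac{q|J|}{2\nu_\ell\nu_{\ell+1}}.$$
The claim follows from Eqn. 3 and $N=R^q$. $\square$

### A.4. Proof of Lemma 4.4

Fix a point $\mathbf x_0$. We use only that the activations are smooth near the values they receive at $\mathbf x_0$. Write $\rho_I(z)=\rho(D_Iz)$, and put
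$$\Gamma=(mn)^n,\qquad\Lambda=(S+d+1)^mm^n\Gamma,\qquad\theta=N^{-\eta b/(12m)}.$$
The chain rule gives
$$D_I\,\psi(z_1,\dots,z_r)=\sum_{\pi}\ \sum_{j:\pi\to[r]}c_{\pi,j}\bigotimes_{J\in\pi}D_Jz_{j(J)},\tag{9}$$
where $\pi$ ranges over the partitions of $I$. Each scalar $c_{\pi,j}$ is a derivative of $\psi$, and is the same for all entries of the matrix. If $r\le m$, there are at most $\Gamma$ terms. Indeed, a term is determined by recording, for each element of $I$, the least element and the label of its part.

In Steps 1 and 2, we assume that no unit uses the shared statistics.

**Step 1: The first layer.** We show that every first-layer unit $u$ satisfies
$$\rho_I(u)\le\Gamma N^{-\eta|I|/12}.\tag{10}$$
By Eqn. 1, we have $q=(t-1)p+e_1$ and $e_1\le p/b$.

Let $t=2$, so that $u$ depends on $k\le N^{1-\eta}$ affine forms. Suppose that $I$ has $i$ row sets and $j$ column sets. Then $D_Iu$ is obtained from a $k^i\times k^j$ matrix of derivatives of $\psi$ by multiplication on the left and on the right. Its rank is at most $k^{\min(i,j)}\le k^{|I|/2}$. Every set has at least $R^p\ge N^{b/(b+1)}\ge N^{1-\eta/2}$ variables. Hence $\rho_I(u)\le N^{-\eta|I|/4}$.

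Let $t=3$, so that $u$ depends on at most $m$ quadratic polynomials. In a nonzero term of Eqn. 9, every part has size one or two, so there are at least $|I|/2$ parts. For each part, $|\Delta|$ is one of $p$, $q$, $2p$, $2q$ and $q-p$. Since $2p\le q\le3p$, all these are at least $q/3$. By Eqn. 3, each term has relative rank at most $N^{-|I|/12}$. This proves Eqn. 10.

**Step 2: Induction on the layers.** We prove two claims for $1\le\ell\le L$.

- $(\mathrm U_\ell)$ Let $u$ be the constant $1$, an input, or a unit in layers $1,\dots,\ell$. If $|I|>\nu_{\ell+1}/(2m)$, then $\rho_I(u)\le\Gamma\Lambda^{\ell-1}\theta$.
- $(\mathrm Z_\ell)$ Let $z$ be a polynomial of degree at most $m$ in these functions. If $|I|>\nu_{\ell+1}/2$, then $\rho_I(z)\le\Lambda^\ell\theta$.

For $(\mathrm U_1)$, note that $\nu_2=bt+1$, so $|I|>b/m\ge1$. Thus $D_Iu=0$ for the constant and the inputs. Eqn. 10 gives the claim for the units.

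Assume $(\mathrm U_\ell)$. The polynomial $z$ is a linear combination of at most $(S+d+1)^m$ products $u_1\cdots u_m$. Leibniz's rule writes $D_I(u_1\cdots u_m)$ as a sum of at most $m^n$ Kronecker products. In each of them, some factor receives at least $|I|/m$ derivatives, so $(\mathrm U_\ell)$ applies to it. The other factors have relative rank at most one. This proves $(\mathrm Z_\ell)$.

Now assume $(\mathrm U_\ell)$ and $(\mathrm Z_\ell)$ with $\ell<L$. For $(\mathrm U_{\ell+1})$, it remains to treat a unit of layer $\ell+1$. By Eqn. 7,
$$|I|>\frac{\nu_{\ell+2}}{2m}\ge\frac{b\,\nu_\ell\nu_{\ell+1}}{2m}.$$
Consider one term of Eqn. 9.

- If some part has more than $\nu_{\ell+1}/2$ elements, then $(\mathrm Z_\ell)$ bounds the relative rank of the term by $\Lambda^\ell\theta$.
- Otherwise, Lemma 4.3 applies to every part. The relative rank is then at most $N^{-|I|/(4\nu_\ell\nu_{\ell+1})}\le N^{-b/(8m)}\le\theta$.

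Summing at most $\Gamma$ terms proves $(\mathrm U_{\ell+1})$. In particular, $(\mathrm Z_L)$ gives
$$\rho_I(g)\le\Lambda^L\theta\qquad\text{whenever }|I|>n/2.\tag{11}$$

**Step 3: Shared statistics.** Replace $Q_1,\dots,Q_m$ by independent arguments $\mathbf s\in\mathbb R^m$, and call the output $F(\mathbf x,\mathbf s)$. It is smooth near $(\mathbf x_0,\mathbf s_0)$, where $\mathbf s_0=(Q_j(\mathbf x_0))_j$. For each $\mathbf s$ near $\mathbf s_0$, Eqn. 11 applies to $F(\cdot,\mathbf s)$. The chain rule gives
$$D_{[n]}g=\sum_{I\subseteq[n]}\ \sum_{\pi}\ \sum_{j:\pi\to[m]}\Big[\Big(\prod_{J\in\pi}\partial_{s_{j(J)}}\Big)D_IF\Big](\mathbf x_0,\mathbf s_0)\ \otimes\ \bigotimes_{J\in\pi}D_JQ_{j(J)},$$
where $\pi$ ranges over the partitions of $[n]\setminus I$. There are at most $(mn+1)^n$ terms.

Suppose that $|I|>n/2$. The first factor is a limit of difference quotients, each a linear combination of at most $2^n$ matrices $D_IF(\mathbf x_0,\mathbf s)$. Rank does not increase in a limit. Hence the term has relative rank at most $2^n\Lambda^L\theta$.

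Suppose that $|I|\le n/2$. The term vanishes unless every part has size at most $2\le\nu_2/2$. The parts cover at least $n/2$ elements. Lemma 4.3 with $\ell=1$ bounds the relative rank by $N^{-n/(8\nu_1\nu_2)}$.

Since $(mn+1)^n2^n(m^n\Gamma)^L\le(2mn)^{2n(L+1)}$, summation gives Eqn. 4. $\square$

### A.5. Proof of Theorems 4.1 and 4.2

Take $t=2$ for Theorem 4.1 and $t=3$ for Theorem 4.2. Set
$$b=\lceil25m(mL+6)a/\eta\rceil.$$
This determines $p$, $q$ and $n$. By Lemma 4.1, $n\le(Ca)^{2^L}=O((\log d)^{1/4})$, so every factor of the form $n^{O(n)}$ is $d^{o(1)}$.

Set $R=\lfloor(d/n)^{1/q}\rfloor$. For large $d$, we have $R\ge2$ and $2^{-q}d/n\le N\le d/n$. Thus $P$ fits into $d$ variables, and $N\ge d^{24/25}$. Lemma 4.2 gives part (i) of both theorems, since $G\le d^{1+o(1)}$.

As $N=d^{1-o(1)}$, we have $d^{1-\eta}\le N^{1-\eta/2}$ for large $d$. Apply Lemma 4.4 with $\eta/2$ in place of $\eta$. The first term in the bracket of Eqn. 4 is at most
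$$(3d^a)^{mL}\,d^{-\eta b/(25m)}\le3^{mL}d^{-6a}.$$
If $L\ge2$, then $n\ge\nu_3\ge b\nu_1\nu_2$, and the second term is at most $N^{-b/8}\le d^{-6a}$. If $L=1$, then $n=\nu_2$, and the second term is at most $N^{-1/24}$. For large $d$, the relative rank $\rho$ of $E=D_{[n]}g(\mathbf x)$ therefore satisfies
$$\rho\le0.01\ \text{ for all }L\ge1,\qquad\rho\le d^{-5a}\ \text{ for }L\ge2.\tag{12}$$

The sum of the singular values of $E$ is at most $\sqrt{\rho M}\,\|E\|_F$. Hence every $M\times M$ matrix $T$ satisfies
$$|\langle T,E\rangle|\le\|T\|_{\mathrm{op}}\sqrt{\rho M}\,\|E\|_F.\tag{13}$$
For the permutation matrix $T=D_{[n]}P$, this gives
$$\|D^n(P-g)(\mathbf x)\|^2\ge\|T-E\|_F^2\ge M-2\sqrt{\rho M}\,\|E\|_F+\|E\|_F^2\ge(1-\rho)M.$$
Since $\|D^nP(\mathbf x)\|^2=M$, Eqn. 5 follows. $\square$

## B. Proofs of Section 5

### B.1. Proof of Theorem 5.1

**Part (i).** The $M$ monomials of $P$ are orthogonal in $L^2$. Thus $\|P\|_{L^2}^2=3^{-n}M$, and $|P|_{H^n}=3^{n/2}\|P\|_{L^2}=d^{o(1)}\|P\|_{L^2}$.

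For a smooth function $u$ of one variable,
$$\int_{-1}^1x\,u(x)\,dx=\int_{-1}^1\frac{1-x^2}{2}\,u'(x)\,dx.$$
Apply this identity in each of the $n$ variables of each monomial of $P$. We obtain
$$\mathbb E[Pg]=\mathbb E\,\langle T(\mathbf x),D_{[n]}g(\mathbf x)\rangle,$$
where $T(\mathbf x)$ is the permutation matrix with each one replaced by a number in $[0,2^{-n}]$. In particular, $\|T(\mathbf x)\|_{\mathrm{op}}\le2^{-n}$. By Eqns. 12 and 13,
$$|\mathbb E[Pg]|\le2^{-n}\sqrt M\,d^{-5a/2}\,|g|_{H^n}\le d^{-3a/2}\|P\|_{L^2}^2.$$
Therefore $\|P-g\|_{L^2}^2\ge(1-2d^{-3a/2})\|P\|_{L^2}^2$, which proves (i).

**Part (ii).** We use two standard facts about o-minimal structures (van den Dries, 1998). Partial derivatives of definable functions are definable. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

Suppose that networks $g_j$ with the given architecture converge to $P$ in $L^2$. We show by induction on $|\beta|$ that $u_j=\partial^\beta(P-g_j)$ tends to zero in measure. This holds for $\beta=0$.

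Assume it for $\beta$, and fix a coordinate $i$. Consider the sets
$$\{x_i\in[-1,1]:\ |u_j|\le\epsilon,\ |\partial_iu_j|\ge\gamma\}.$$
They belong to one definable family, whose parameters are the weights, the other coordinates, and $\epsilon,\gamma>0$. Each set thus has at most $K$ components, with $K$ independent of these parameters. On a component, $\partial_iu_j$ has constant sign, so the component has length at most $2\epsilon/\gamma$. By Fubini's theorem,
$$\mathbb P(|\partial_iu_j|\ge\gamma)\le\mathbb P(|u_j|>\epsilon)+K\epsilon/\gamma.$$
Letting $j\to\infty$ and then $\epsilon\to0$ completes the induction.

Hence $\|D^n(P-g_j)\|$ tends to zero in measure. This contradicts Eqn. 5. $\square$

### B.2. Proof of Theorem 5.2

**Step 1: Replacing the square root by a polynomial.** On $\Omega$, every layer receives a vector in the cube $Y$ of real vectors with entries of absolute value at most $\sqrt W$. On $Y$, the pre-activations are bounded by $H=2BW^{3/2}$, and the variances lie in $[0,H^2]$.

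Let $\mathbb D$ be the closed complex disc with center $H^2$ and radius $H^2+\delta/2$. Let $r_D$ be the Taylor polynomial of degree $D$ of $r(s)=(s+\delta)^{-1/2}$ at $H^2$. The binomial series gives
$$|r-r_D|\le\frac{4H^2}{\delta}\exp\Big(-\frac{\delta D}{4H^2}\Big)=:\zeta\qquad\text{on }\mathbb D.$$
Define $\tilde f$ by replacing $r(\sigma^2)$ with $r_D(\sigma^2)$ in every group of $f$.

Regard each variance as a polynomial in complex arguments, and measure distances in the maximum norm. Let $K=(WB/\delta)^{C_0}$ for a sufficiently large absolute constant $C_0$. On the complex $K^{-1}$-neighborhood of $Y$, all variances lie in $\mathbb D$, where $|s+\delta|\ge\delta/2$. On this convex set, each layer of $f$, including the output layer, is holomorphic and $K$-Lipschitz. It differs there from the corresponding layer of $\tilde f$ by at most $K\zeta$.

Put $\kappa=(2K)^{-L-1}$, and suppose that $\zeta\le\kappa$. Take a complex input within distance $\kappa$ of $\Omega$. By induction on $\ell\le L$, the output of layer $\ell$ of $f$ is within $K^\ell\kappa$ of $Y$, and that of $\tilde f$ differs from it by at most $(2K)^\ell\zeta$. Both remain in the neighborhood above. Hence $|f-\tilde f|\le\zeta/\kappa$ at such inputs, and Cauchy's estimates give
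$$\|f-\tilde f\|_{\mathcal W^{n,\infty}(\Omega)}\le n!\,\kappa^{-n-1}\zeta.$$
Choose the least $D\ge1$ with $\zeta\le\epsilon\kappa^{n+1}/(2\,n!)$. Then the error is at most $\epsilon/2$, and
$$D=O_L\big(H^2\delta^{-1}\,[\,n\log(nK)+\log(1/\epsilon)\,]\big).$$

**Step 2: The structure of $\tilde f$.** For a group $\gamma$ of $\tilde f$, write $V_\gamma(\mathbf x)$ for its variance. By induction on $\ell$, every output coordinate of layer $\ell$ has the form
$$\sum_\omega A_\omega(\mathbf x)\prod_{\gamma\in\omega}r_D(V_\gamma).$$
Here $A_\omega$ is affine, and $\omega$ ranges over the sets containing at most one group from each of the layers $1,\dots,\ell$. Indeed, affine maps and centering preserve this form, and the scaling adds one factor. There are at most $(W+1)^\ell$ such sets.

Each variance in layer $\ell+1$ is a quadratic polynomial in these coordinates. It is therefore a sum of at most $(W+1)^{2\ell}$ terms
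$$Z(\mathbf x)\,r_D(V_{\gamma_1})\cdots r_D(V_{\gamma_j}),\qquad j\le2\ell,\tag{14}$$
where $Z$ has degree at most two and the groups lie in layers $1,\dots,\ell$. The output $\tilde f$ has the same form with $\ell=L$.

**Step 3: Building the network.** Let $\mathbf V_\ell$ list the monomials of $\mathbf x$ of degree at most two and all variances in layers $1,\dots,\ell$. Its length is at most $(W+1)^2+LW$. By Lemma A.1, one layer of $O(W^2)$ neurons attains $\mathbf x\mapsto\mathbf V_1$.

Consider the $L$ maps $\mathbf V_1\mapsto\mathbf V_2,\ \dots,\ \mathbf V_{L-1}\mapsto\mathbf V_L,\ \mathbf V_L\mapsto\tilde f$. Each term in Eqn. 14 is a polynomial of degree at most $E=2LD+1$ in at most $2L+1$ affine functions of $\mathbf V_\ell$. The same is true of each entry that is copied.

The space of such polynomials has dimension at most $(E+1)^{2L+1}$. By Lemma A.1(c), with constant factors allowed, it is spanned by $E$-th powers of affine functions. By Lemma A.1(a), each of the $L$ maps is attained by one layer of
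$$O_L\big(W^{2L+2}(E+1)^{2L+2}\big)$$
neurons. Stacking the $L+1$ layers attains $\tilde f$ with the stated width. A network within $\epsilon/2$ of $\tilde f$ in $\mathcal W^{n,\infty}(\Omega)$ proves the first claim.

Finally, an affine function of $\mathbf V_1$ has degree at most two in $\mathbf x$. By Lemma A.1(b), the first two layers can be replaced by one $\mathrm{PLN}(d+2)$ layer. This multiplies the width by at most $(E+1)(d+2)$, and proves the second claim. $\square$
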